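# Pairing mixed integer inequalities in arbitrary order

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairing is a rule of Guan, Ahmed and Nemhauser that combines two valid inequalities into a third. They determined what repeated pairing yields for nested systems and for disjoint systems. We describe all inequalities obtainable by pairing and weakening, in any order, for every system whose coefficient vectors become totally ordered once the two-valued columns are deleted. This class contains both earlier cases, dynamic knapsack sets on scenario trees, and all set covering systems.

When each column has a single positive value and some row contains no integer variable, sequential pairing implies all other orders, for all data with a given support, exactly when the column supports are laminar. For such laminar systems with one nonnegative continuous variable and nonnegative right-hand sides, separation is strongly NP-complete, yet a relaxation of polynomial size implies every pairing inequality. For unrestricted systems, membership in the closure is PSPACE-complete, even with coefficients 0, 1 and 2.

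## 1 Introduction

We study which inequalities can be produced by repeated *pairing*. This operation was introduced by Guan, Ahmed and Nemhauser [4] and is a relative of mixed integer rounding [10] and mixing [6]. It is not associative, so there are many ways to combine a given set of rows. The main results of [4] (Theorems 4 and 7 there) treat two structures. In a *nested* system the rows increase componentwise. In a *disjoint* system the coefficients are nonnegative and no two rows share an integer variable. In both cases it suffices to pair *sequentially*, in order of increasing right-hand side, and separation takes polynomial time.

The extension to scenario trees is proposed at the end of [4]. The same authors later introduced tree inequalities [5]. For stochastic dynamic knapsack sets these are sequential pairings, and when the coefficients are large they give the convex hull and can be separated efficiently. Di Summa and Wolsey [3] obtained related lot-sizing inequalities by mixing, and Dash and Günlük [2] proved that one round of mixing gives a polyhedron. To our knowledge, the outcome of arbitrary pairing orders has been determined only in the two cases of [4] and in cases where sequential pairing already gives the convex hull.

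We allow any order, any reuse of rows, and the weakening of intermediate inequalities. Our limits on what pairing can produce therefore apply to the scheme of [4] as well. Conversely, weakening can always be replaced by adding copies of the rows with smaller right-hand sides. Section 2 proves this and characterizes the obtainable inequalities of any system by a game.

Section 3 contains the main theorem. We call a system *quasi-nested* if its coefficient vectors are totally ordered after deleting the columns that take at most two values. For these systems we describe all obtainable inequalities explicitly. They include facets that sequential pairing misses.

In Section 4 all columns are two-valued. We give a criterion for sequential pairing to imply all other orders, and prove it exact when the first row has no integer variable. The criterion holds on every scenario tree, whatever the size of the coefficients. We also determine the complexity of separation on trees.

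Section 5 shows that with three values per column, recognizing an obtainable inequality is PSPACE-complete. So a description like that of Section 3 cannot hold for all systems unless NP = PSPACE. Sections 6 and 7 contain applications and conclusions.

## 2 The pairing closure

Let $N=\{1,\dots,n\}$ and
$$X=\{(x,y)\in\mathbb Z^n_+\times\mathbb R:\ y+a^ix\ge b_i,\ i=1,\dots,K\},\qquad b_1\le\dots\le b_K .$$
The vector $(c;\gamma)$ stands for the inequality $y+cx\ge\gamma$. The *rows* are $r^i=(a^i;b_i)$, and the bound $y\ge0$, if present, is the row $(0;0)$. We say that $(c;\gamma)$ *dominates* $(c';\gamma')$, or that the latter is a *weakening* of the former, if $c\le c'$ and $\gamma\ge\gamma'$. We write $c(S)=\sum_{j\in S}c_j$ and $t^+=\max\{t,0\}$, and $\chi^S$ is the incidence vector of $S$.

For $\gamma\le\delta$, the pairing of [4] is
$$(c;\gamma)\circ(d;\delta)=(e;\delta),\qquad e_j=\min\{c_j+\delta-\gamma,\ \max\{c_j,d_j\}\}. \tag{1}$$

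**Definition 1** *A pairing inequality is a vector obtained from the rows by finitely many pairings. A vector is derivable if it is obtained from the rows by finitely many pairings and weakenings. The sequential pairing of $R=\{i_0<\dots<i_m\}$ is*
$$\Delta(R)=(\cdots(r^{i_0}\circ r^{i_1})\circ\cdots)\circ r^{i_m}.$$

Let $P$, $P_\circ$ and $P_\Delta$ be the sets of $(x,y)\in\mathbb R^n_+\times\mathbb R$ that satisfy all derivable, all pairing, and all sequential pairing inequalities, respectively. Then $P\subseteq P_\circ\subseteq P_\Delta$.

Rows $g^iw+a^ix\ge b_i$ with a vector $w\ge0$ of continuous variables can be treated in this setting too. Pairing takes the componentwise maximum of the continuous coefficients [4]. So if a derivation uses the set of rows $I'$, we may put $y=(\max_{i\in I'}g^i)w$ and work with the subsystem $I'$.

We describe derivability by a game between a prover and an opponent, a device familiar from proof complexity [11].

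**Definition 2** *A position is a vector $(c;\gamma)$ with $c\in(\mathbb R\cup\{\infty\})^n$ and $\gamma\in\mathbb R$. It is won if some row dominates it. In a move, the prover chooses $j$ with $c_j<\infty$ and proposes a value $v<c_j$. The opponent has two answers.*

- *Accept: $\gamma$ decreases by $c_j-v$, and $c_j$ becomes $v$.*
- *Refuse: $\gamma$ is unchanged, and $c_j$ becomes $\infty$.*

*A winning strategy is a finite binary tree of moves whose leaves are all won positions.*

**Theorem 1** *For any system and any $(c;\gamma)\in\mathbb R^{n+1}$, the following are equivalent.*

*(a) $(c;\gamma)$ is derivable.*

*(b) There is a winning strategy from $(c;\gamma)$.*

*(c) There is a winning strategy from $(c;\gamma)$ in which every value proposed for a column is an entry of that column.*

*(d) Some $(c';\gamma)$ with $c'\le c$ is obtained by pairings alone from vectors $(a^i;\beta)$ with $\beta\le b_i$.*

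**Proof:** (a)⇒(b). Rows are won positions. A strategy carries over to any weakening of its starting position. The prover proposes the same decrements, and if the coordinate concerned is already infinite, continues as after a refusal.

Now suppose both operands in (1) have winning strategies. If $\gamma=\delta$, the result is the first operand. Otherwise let $J=\{j:e_j<d_j\}$. We have $e\ge c$, and $e_j=c_j+\delta-\gamma$ for $j\in J$. Starting from $(e;\delta)$, the prover proposes $c_j$ for each $j\in J$ in turn. At the first acceptance the position is a weakening of $(c;\gamma)$. If there is no acceptance, the final position is a weakening of $(d;\delta)$. In both cases the prover can go on to win.

(b)⇒(c). No proposed value is below the least entry of its column, since the opponent could accept it and all later proposals. Round each proposal down to the nearest entry of its column. If the rounded value equals the current coordinate, skip the move and continue as after an acceptance.

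At the end of a play the right-hand side is $\gamma-\sum_{j\in T}(c_j-v_j)$, where $T$ is the set of columns with an accepted proposal and $v_j$ is the last value accepted for $j$. Rounding can only lower this number. Rounding also preserves each inequality $a^i_j\le v_j$. So every leaf remains won. The implication (c)⇒(b) is trivial.

(b)⇒(d). We use induction on the tree, allowing infinite entries in $c$. At a leaf dominated by row $i$, take $(a^i;\gamma)$. Otherwise let the first move propose $c_j-\theta$ for column $j$. The two subtrees give vectors $(c^1;\gamma-\theta)$ and $(c^2;\gamma)$ with $c^1_j\le c_j-\theta$ and with $c^1_l,c^2_l\le c_l$ for $l\ne j$. By (1), their pairing has coefficients at most $c$.

The implication (d)⇒(a) is immediate. □

Derivable inequalities are valid for $X$ [4]. In terms of the game, fix $(x,y)\in X$ and let the opponent accept exactly when $x_j\ge1$. Then $y+\sum_{j:x_j\ge1}c_jx_j-\gamma$ never increases, and it is nonnegative at a won position.

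**Corollary 1.1** *$P$ is a polyhedron. For rational data, derivability and membership in $P$ can be decided in polynomial space.*

**Proof:** A strategy as in (c) has depth at most $n(K+1)$. Hence depth-first search decides derivability in polynomial space.

Label each leaf of such a tree by a row. There are finitely many labelled trees. Allow a proposal to equal the current coordinate, which is harmless because such a move can be skipped. Then the starting vectors for which a given labelled tree wins form a polyhedron. It is defined by inequalities of the forms $c_j\ge v$ and $\gamma-\sum_{j\in T}(c_j-v_j)\le b_i$, where $v$ and the $v_j$ are matrix entries. The derivable vectors are the union of these polyhedra, and their finitely many generating points and rays give a finite description of $P$.

The generators can be chosen of polynomial size [12, Chapter 10]. So a rational point that violates a derivable inequality violates one of polynomial size. All candidates of that size can be tested in polynomial space. □

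## 3 The quasi-nested case

Adding a constant to a column adds the same constant to that coefficient of every derivable vector. We may therefore assume that a column with at most two values has least entry zero.

**Definition 3** *A system is quasi-nested if $N$ has a partition $N_1\cup N_2$ such that*

1. *the restrictions of $a^1,\dots,a^K$ to $N_1$ are totally ordered componentwise, and*
2. *for each $j\in N_2$ there is $h_j>0$ with $a^i_j\in\{0,h_j\}$ for all $i$.*

The order in condition 1 need not agree with that of the right-hand sides, and the zero pattern in condition 2 is arbitrary. Nested systems satisfy the definition with $N_2=\emptyset$, and disjoint systems with $N_1=\emptyset$. For $S\subseteq N_2$ and $c\in\mathbb R^n$, let
$$S_i=\{j\in N_2:a^i_j>0\},\qquad I(S)=\{i:S_i\cap S=\emptyset\},\qquad F(c)=\{j\in N_2:c_j<h_j\}.$$

**Theorem 2** *In a quasi-nested system, $(c;\gamma)$ is derivable if and only if $c_j\ge0$ for all $j\in N_2$ and, for every $S\subseteq F(c)$, the set $I(S)$ is nonempty and*
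$$c(S)+\max_{i\in I(S)}b_i\ \ge\ \gamma, \tag{2}$$
$$c_j\ \ge\ \min_{i\in I(S)}\big\{a^i_j+(\gamma-c(S)-b_i)^+\big\}\qquad\text{for all } j\in N_1. \tag{3}$$

**Proof:** Suppose that the prover has a winning strategy. Given $T\subseteq N$, let the opponent accept exactly the proposals on columns in $T$. The row $i$ that dominates the final position satisfies
$$a^i_j\le c_j\quad(j\in T),\qquad b_i\ge\gamma-\sum_{j\in T}(c_j-a^i_j).$$
Taking $T=N$ shows that $c\ge0$ on $N_2$. If $S\subseteq T\cap F(c)$, then $a^i_j<h_j$, and so $a^i_j=0$, for all $j\in S$. Thus $i\in I(S)$. Now $T=S$ gives (2), and $T=S\cup\{j\}$ gives (3).

Conversely, assume the conditions. The prover first proposes $0$ for every $j\in F(c)$ with $c_j>0$. Let $S$ be the set of columns in $F(c)$ whose coordinate is then zero. The right-hand side has become $\gamma'=\gamma-c(S)$. Each coordinate $j\in N_2\setminus S$ is at least $h_j$. So on $N_2$, the coefficients of every row in $I(S)$ are at most the current coordinates.

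For $j\in N_1$, let $i(j)\in I(S)$ attain the minimum in (3). Then
$$a^{i(j)}_j\le c_j,\qquad \gamma'-(c_j-a^{i(j)}_j)\le b_{i(j)}. \tag{4}$$
List the columns $j\in N_1$ so that the restrictions of the vectors $a^{i(j)}$ to $N_1$ are nondecreasing. The prover goes through the list and proposes $a^{i(j)}_j$ for column $j$. If this value equals $c_j$, no move is made and we count it as accepted.

Suppose that $j$ is the first accepted column. The earlier coordinates in the list are infinite. For each later column $l$ we have $a^{i(j)}_l\le a^{i(l)}_l\le c_l$. Together with (4), this shows that row $i(j)$ dominates the position.

If no column is accepted, all coordinates in $N_1$ are infinite. The row attaining the maximum in (2) then dominates the position. □

Once $\gamma$ and the coefficients on $N_2$ have been chosen subject to (2), each $j\in N_1$ therefore has the unique best coefficient
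$$c_j=\max_{S\subseteq F(c)}\ \min_{i\in I(S)}\big\{a^i_j+(\gamma-c(S)-b_i)^+\big\}, \tag{5}$$
and one derivation attains all of these at once. For a nested system and $\gamma=b_k$, formula (5) reads $c=\min_{i\le k}\{a^i+b_k-b_i\}$. These are the coefficients of $\Delta(\{1,\dots,k\})$ [4, Theorem 2], so we recover Theorem 4 of [4].

**Corollary 2.1** *For quasi-nested systems with rational data, derivability is in coNP. It can be decided in polynomial time if the incidence matrix of the sets $S_i$ is totally unimodular.*

**Proof:** The first claim is clear from Theorem 2. For the second, assume $c\ge0$ on $N_2$ and put
$$H(\beta)=\min_{S\subseteq F(c)}\Big\{c(S)+\max_{i\in I(S)}\beta_i\Big\},\qquad\text{with }\max\emptyset=-\infty .$$
The conditions of Theorem 2 say that $H(b)\ge\gamma$ and $H(\beta^j)\ge\gamma$ for all $j\in N_1$. Here $\beta^j_i=b_i+c_j-a^i_j$ if $a^i_j\le c_j$, and $\beta^j_i=-\infty$ otherwise.

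To compute $H(\beta)$, try each $\lambda\in\{-\infty,\beta_1,\dots,\beta_K\}$ as a bound on the inner maximum. It remains to find a cheapest $S\subseteq F(c)$, if one exists, that meets every $S_i$ with $\beta_i>\lambda$. Under total unimodularity this is a linear program. □

**Example.** One nested column and one disjoint column already defeat sequential pairing. Take
$$r^1=(0,0;0),\quad r^2=(0,2;2),\quad r^3=(2,0;3),\quad r^4=(4,0;4),$$
with $N_1=\{1\}$. For $c_2=1$ and $\gamma=4$, formula (5) gives
$$y+2x_1+x_2\ge4,$$
which is $(r^1\circ r^3)\circ((r^1\circ r^2)\circ r^4)$. It is tight at $(x_1,x_2,y)=(0,0,4)$, $(1,0,2)$ and $(1,1,1)$, so it defines a facet of $\mathrm{conv}(X)$. Every sequential pairing is dominated by a row or by one of $(1,2;3)$, $(2,2;4)$ and $(3,0;4)$. The point $(1,\frac12,1)$ satisfies all of these and violates the new inequality.

## 4 The two-valued case

In this section $N_1=\emptyset$, so $a^i_j\in\{0,h_j\}$ for all $i$ and $j$. We call such a system *two-valued*. By (1), pairing a coefficient $c_j\in[0,h_j]$ with a later row $i$ leaves it unchanged if $j\notin S_i$. If $j\in S_i$, it grows by the difference of the right-hand sides, up to $h_j$. Hence for $R=\{i_0<\dots<i_m\}$,
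$$\Delta(R)_j=\begin{cases}h_j&\text{if } j\in S_{i_0},\\[2pt] \min\Big\{h_j,\ \sum_{l\ge1:\ j\in S_{i_l}}(b_{i_l}-b_{i_{l-1}})\Big\}&\text{otherwise.}\end{cases} \tag{6}$$
In particular, if $S_1=\emptyset$, then $\Delta(R\cup\{1\})$ dominates $\Delta(R)$, and we may assume $i_0=1$.

Let $M$ be the $K\times n$ matrix with rows $\chi^{S_i}$. Let $L$ be the $K\times K$ matrix with $L_{ik}=1$ if $k\ge i$ and $L_{ik}=0$ otherwise. A 0-1 matrix $B$ is *ideal* if all vertices of $\{z\ge0:Bz\ge\mathbb 1\}$ are 0-1 vectors.

**Theorem 3** *Consider the two-valued systems with a given matrix $M$.*

*(a) If $[M\ L]$ is ideal, then $P=P_\circ=P_\Delta$ for all $h>0$ and all $b_1\le\dots\le b_K$.*

*(b) If $[M\ L]$ is not ideal and $S_1=\emptyset$, then $P\ne P_\Delta$ for some such $h$ and $b$.*

**Proof:** (a) Let $(x,y)\in P_\Delta$, let $(c;\gamma)$ be derivable, and put $F=F(c)$. By Theorem 2, $c\ge0$ and some row $i_0$ has $S_{i_0}\cap F=\emptyset$. Define
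$$z_k=\max_{i\ge k}\big(1-x(S_i\cap F)\big)^+,\qquad z_{K+1}=0,\qquad \zeta_k=z_k-z_{k+1}\ge0 .$$
Then $z_k=1$ for $k\le i_0$. So $\sum_k\zeta_k=1$, and $\zeta_k=0$ for $k<i_0$.

Let $R=\{i_0\}\cup\{k:\zeta_k>0\}=\{i_0<\dots<i_m\}$. For $l\ge1$ we have $z_{i_l}>z_{i_l+1}\ge0$, and therefore $z_{i_l}=1-x(S_{i_l}\cap F)$. Since $(x,y)$ satisfies $\Delta(R)$, formula (6) gives
$$\begin{aligned}y+\sum_{j\notin F}h_jx_j&\ \ge\ b_{i_m}-\sum_{l=1}^m(b_{i_l}-b_{i_{l-1}})\,x(S_{i_l}\cap F)\\&\ =\ b_{i_0}+\sum_{l=1}^m(b_{i_l}-b_{i_{l-1}})z_{i_l}\ =\ \sum_k b_k\zeta_k.\end{aligned} \tag{7}$$

Let $\bar x$ equal $x$ on $F$ and zero elsewhere. As $(L\zeta)_i=z_i$, we have $M\bar x+L\zeta\ge\mathbb 1$. By idealness, $(\bar x,\zeta)$ is componentwise at least a convex combination, with positive weights, of 0-1 solutions $(\chi^S,\xi)$ of this system. Each of them has $S\subseteq F$, so row $i_0$ forces $\xi\ne0$. Since $\sum_k\zeta_k=1$, each $\xi$ is a unit vector, and their combination equals $\zeta$.

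If $\xi$ is the $k$th unit vector, then $S$ meets $S_i$ for all $i>k$. So (2) gives $c(S)+b_k\ge\gamma$. Averaging, we obtain
$$\sum_{j\in F}c_jx_j+\sum_kb_k\zeta_k\ge\gamma .$$
Together with (7) and $c_j\ge h_j$ for $j\notin F$, this yields $y+cx\ge\gamma$.

(b) Since there is a fractional vertex, some objective $(c,b)\ge0$ has a minimum over $\{(x,\zeta)\ge0:Mx+L\zeta\ge\mathbb 1\}$ that is below its minimum $\gamma$ over the 0-1 solutions. The columns of $L$ increase from left to right, so replacing $b_k$ by $\min_{l\ge k}b_l$ changes neither minimum. We may thus use $b$ as the vector of right-hand sides. Put $h_j=b_K+1$.

For $S\subseteq N$, the vector $\chi^S$ and the unit vector indexed by $\max I(S)$ form a 0-1 solution. So (2) holds and $(c;\gamma)$ is derivable. Let $(x,\zeta)$ be a fractional optimum and $y=\sum_kb_k\zeta_k$. Then $(x,y)\notin P$.

Put $z=L\zeta$. This vector is nonnegative and nonincreasing, with $z_1\ge1$ and $z_i\ge1-x(S_i)$. For any $R=\{1=i_0<\dots<i_m\}$,
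$$y=b_1z_1+\sum_{k\ge2}(b_k-b_{k-1})z_k\ \ge\ b_1+\sum_{l=1}^m(b_{i_l}-b_{i_{l-1}})\big(1-x(S_{i_l})\big).$$
By (6) and the choice of $h$, this is the inequality $\Delta(R)$. Hence $(x,y)\in P_\Delta$. □

Let $V_j=\{i:j\in S_i\}$ be the support of column $j$. A two-valued system is *laminar* if any two supports are disjoint or comparable under inclusion. This is the structure of a scenario tree, where a variable appears in the rows of its subtree. Disjoint systems are laminar.

**Corollary 3.1** *Every laminar system satisfies $P=P_\circ=P_\Delta$. Conversely, suppose the supports are not laminar and some row has no integer variable. Then $P_\circ\ne P_\Delta$ for some $h$ and some assignment of right-hand sides to the rows.*

**Proof:** The column supports of $L$ form a chain. The incidence matrix of a union of two laminar families is totally unimodular [13, Theorem 41.11], hence ideal. This proves the first claim.

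For the second, suppose $V_1\setminus V_2$, $V_2\setminus V_1$ and $V_1\cap V_2$ contain rows $A$, $B$ and $C$. Give these the right-hand sides $1$, $2$ and $3$, give all other rows $0$, and put $h_j=3$. List first a row $O$ without integer variables. Let $x_1=x_2=\frac12$ and $y=1$, with all other variables zero.

The inequality $(O\circ B)\circ(A\circ C)$ has $c_1=1$, $c_2=2$ and $\gamma=3$, so it is violated. By (6), a sequential pairing that starts at $O$ requires $y\ge\sum_l(b_{i_l}-b_{i_{l-1}})(1-x(S_{i_l}))$. Rows $A$ and $B$ together contribute at most $1$ to this sum, and all other rows contribute $0$. So the point is in $P_\Delta$. □

Theorem 3(a) also applies when every $V_j$ is an interval of $\{1,\dots,K\}$, since $[M\ L]$ then has consecutive ones in each column.

For disjoint systems, [4] obtains domination by a single sequential pairing. For laminar systems, combinations are needed. With rows $(0,0;0)$, $(4,0;2)$, $(0,4;3)$ and $(4,0;4)$, we have $\Delta(\{1,2\})\circ\Delta(\{1,3,4\})=(2,2;4)$. No sequential pairing dominates this vector, but it is the average of the sequential pairings $(1,3;4)$ and $(3,1;4)$.

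We turn to separation. For disjoint systems, which correspond to two stages, it is a shortest path problem [4]. A third stage makes it hard.

**Theorem 4** *For laminar systems, deciding whether a rational point violates a pairing inequality is strongly NP-complete. This holds even if $r^1=(0;0)$ and each row has at most two integer variables.*

**Proof:** The point is understood to have $x\ge0$. By Corollary 3.1, a set $R$ with $\Delta(R)$ violated is then a certificate.

For hardness we use set cover [7]: given $T_1,\dots,T_q\subseteq\{1,\dots,m\}$ and $k\le q$, do at most $k$ of the sets cover $\{1,\dots,m\}$? Take $y\ge0$ and the rows
$$y+x_g+m\,x_{gt}\ge t\qquad(g=1,\dots,q,\ t\in T_g).$$
This system is laminar. Consider the point
$$x_g=\frac1{(k+1)(m+1)},\qquad x_{gt}=\frac t{m+1},\qquad y=\frac m2-\frac1{m+1}.$$

By (6), it suffices to consider sequences that start at $r^1$ and have right-hand sides $0=t_0<t_1<\dots<t_p$. Suppose such a sequence uses $\nu$ distinct indices $g$. Each of these $x_g$ gets coefficient $1$, so the inequality is violated exactly when
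$$y+\frac{\nu}{(k+1)(m+1)}<\sum_{l=1}^p(t_l-t_{l-1})\Big(1-\frac{t_l}{m+1}\Big)=\sum_{t=1}^m\Big(1-\frac{\hat t}{m+1}\Big).$$
Here $\hat t$ is the least $t_l\ge t$, or $m+1$ if there is none.

If some $t\in\{1,\dots,m\}$ is missing from the sequence, the right side is at most $y$ and there is no violation. Otherwise the $\nu$ sets form a cover, the right side is $m/2$, and violation means $\nu\le k$. Every cover by at most $k$ sets yields such a sequence. □

This difficulty can be avoided by passing to a stronger relaxation. We combine the facility location reformulation of lot-sizing [8], applied to scenario trees in [1], with variables indexed by the sorted right-hand sides, as used for mixing sets [9]. Let $\delta_k=b_k-b_{k-1}$ for $k=2,\dots,K$. Let $Q$ be the projection onto $(x,y)$ of the system $x,u,z\ge0$,
$$\sum_kz_k\le y,\qquad \sum_ku_{jk}\le h_jx_j,\qquad u_{jk}\le\delta_kx_j\qquad(j\in N,\ 2\le k\le K), \tag{8}$$
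$$z_k+\sum_{j\in S_i}u_{jk}\ge\delta_k\qquad(2\le k\le i\le K). \tag{9}$$

**Theorem 5** *For a laminar system with $r^1=(0;0)$, we have $\mathrm{conv}(X)\subseteq Q\subseteq P$.*

**Proof:** Number the columns so that $|V_j|$ is nonincreasing. Given $(x,y)\in X$, let $J_j$ be the interval of length $h_jx_j$ with left endpoint
$$y+\sum_{l<j:\ V_l\supseteq V_j}h_lx_l .$$
For $j\in S_i$, laminarity shows that this sum runs over exactly the $l<j$ in $S_i$. Hence $[0,y]$ and the intervals $J_j$, $j\in S_i$, cover $[0,y+a^ix]\supseteq[0,b_i]$. Let $z_k$ and $u_{jk}$ be the lengths of the intersections of $[b_{k-1},b_k]$ with $[0,y]$ and with $J_j$. Then (8) and (9) hold, the bound $u_{jk}\le\delta_kx_j$ by integrality of $x_j$.

Next let $(x,y)\in Q$ and $R=\{1=i_0<\dots<i_m\}$. Add the constraints (9) with $i=i_l$ and $i_{l-1}<k\le i_l$, for $l=1,\dots,m$. The right-hand sides sum to $b_{i_m}$. By (8), the terms $z_k$ sum to at most $y$. By (8) and (6), the terms $u_{jk}$ of column $j$ sum to at most $\Delta(R)_jx_j$. So $Q\subseteq P_\Delta=P$. □

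For these systems, whenever a rational point violates a pairing inequality, linear programming therefore finds a violated valid inequality in polynomial time. That inequality need not be a pairing inequality.

## 5 The general case

Theorem 2 can fail with only two three-valued columns. Take the rows $(0,0;0)$, $(1,2;2)$ and $(2,1;2)$. The inequality $(1,1;2)$ is valid and satisfies (2) and (3) with $N_1=\{1,2\}$. It is not derivable, because the opponent wins by accepting all proposals on the first column named and refusing the other. The order of the moves now matters, and this is enough to encode alternating quantifiers.

**Theorem 6** *The following problems are PSPACE-complete, even for systems with $a^i\in\{0,1,2\}^n$ and $b_i\in\{0,\dots,n\}$:*

*(a) deciding whether a given inequality is derivable, even when it defines a facet of $\mathrm{conv}(X)$;*

*(b) deciding whether a given rational point lies in $P$.*

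*Both remain PSPACE-hard without weakening, that is, for pairing inequalities and for $P_\circ$.*

**Proof:** See the Appendix. □

In particular, unless NP = PSPACE, derivability in general systems cannot be characterized as in Theorem 2, by a polynomially checkable condition imposed on every subset of the columns.

## 6 Applications

**Two-stage programs with an integer first stage:** Suppose each scenario contributes one row with nonnegative coefficients on its own recourse variables. Suppose also that the coefficient vectors of the first-stage integer variables are totally ordered. The system is quasi-nested, although in general it is neither nested nor disjoint. Formula (5) gives the best derivable first-stage coefficients, and Corollary 2.1 tests derivability in polynomial time. The example of Section 3 has this form.

**Stochastic dynamic knapsack sets:** Let $\mathcal P(i)$ be the path from the root of a scenario tree to node $i$. The system
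$$y\ge0,\qquad y+\sum_{j\in\mathcal P(i)}h_jx_j\ge b_i\quad\text{for all nodes }i,$$
with $b\ge0$, is laminar. By Corollary 3.1, no pairing order improves on the relaxation given by the tree inequalities (6), whatever the capacities $h_j>0$. The instances in Theorem 4 have this form, with second-stage nodes $g$ and leaves $(g,t)$. So exact separation of the tree inequalities is strongly NP-hard for three stages.

**Stochastic lot-sizing:** Let $0\le w_j\le h_jx_j$ be the production at node $j$, and let $b_i$ be the cumulative demand at node $i$. For each $T\subseteq\mathcal P(i)$ we have the valid row
$$w(T)+\sum_{j\in\mathcal P(i)\setminus T}h_jx_j\ge b_i .$$
Any inequality obtained by pairing such rows has continuous part $w(T^*)$, where $T^*$ is the union of the sets $T$ used. Replace each $T$ by $T^*\cap\mathcal P(i)$. This keeps the continuous part and increases no integer coefficient, because (1) is monotone in $c$ and $d$. The new rows form a laminar system. Thus every pairing order is implied by nonnegativity and the sequential pairings that use one common set $T^*$.

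**Covering with large coefficients:** Consider a two-valued system with $r^1=(0;0)$ in which $h_j\ge b_i$ whenever $j\in S_i$. Then $\mathrm{conv}(X)$ is the sum of $\mathbb R^{n+1}_+$ and the convex hull of the points $(\chi^S,\max_{i\in I(S)}b_i)$, $S\subseteq N$. Every valid $(c;\gamma)$ therefore has $c\ge0$ and satisfies (2), so $P=\mathrm{conv}(X)$ for arbitrary supports. Under the hypothesis of Theorem 3(a), sequential pairing alone gives the convex hull. For scenario trees, this corresponds to the large-coefficient result of [5].

## 7 Conclusions

The nested and disjoint systems of [4] belong to one class for which all derivable inequalities have an explicit description. Among two-valued systems that contain a row without integer variables, the laminar supports are exactly those for which sequential pairing suffices for all data. With three values per column, derivability is PSPACE-complete.

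We do not know whether Theorem 5 extends to quasi-nested systems whose two-valued part is laminar. We have also not tested the inequalities (5) computationally.

## Appendix

**Proof of Theorem 6:** Membership in PSPACE is Corollary 1.1. For hardness, consider a formula
$$\Psi=\exists p_1\forall q_1\cdots\exists p_m\forall q_m\ \psi,\qquad m\ge1,$$
with $\psi$ in disjunctive normal form. Deciding whether $\Psi$ is true is PSPACE-complete, by [14] and complementation.

*Construction:* Take a variable $x_\ell$ for each of the $4m$ literals and one more variable $x_0$, so that $n=4m+1$. Let $\Gamma=2m+1$. The rows are $y\ge0$ and
$$y+2x_0+2x_\ell+x_{\bar\ell}+\sum_{l\ge k}(x_{q_l}+x_{\bar q_l})\ge\Gamma\qquad(1\le k\le m,\ \ell\in\{p_k,\bar p_k\}), \tag{10}$$
$$y+2x_0+2x_{q_k}+2x_{\bar q_k}\ge\Gamma\qquad(1\le k\le m), \tag{11}$$
$$y+2x_0+\sum_{\ell\in T\text{ existential}}x_\ell+2\sum_{\ell\in T\text{ universal}}x_\ell\ge1\qquad(T\text{ a term of }\psi), \tag{12}$$
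$$y+\sum_\ell x_\ell\ge\Gamma-1. \tag{13}$$
We also include a copy of each row for every smaller nonnegative integer right-hand side. The copies do not change the won positions. The target inequality is $(\mathbb 1;\Gamma)$, that is,
$$y+x_0+\sum_\ell x_\ell\ge\Gamma. \tag{14}$$

*The target defines a facet:* Let $(x,y)\in X$. If $x_0\ge1$, then (14) follows from (13). Suppose $x_0=0$. If $x_\ell=0$ for an existential literal $\ell$, then (14) follows from (10). If $x_{q_k}=x_{\bar q_k}=0$ for some $k$, it follows from (11). Otherwise $\sum_\ell x_\ell\ge3m\ge\Gamma$. So (14) is valid.

Writing $e_j$ for the unit vectors, (14) is tight at the $n+1$ affinely independent points
$$(0,\Gamma),\qquad(e_0,\Gamma-1),\qquad(e_0+e_\ell,\Gamma-2)\quad\text{for all literals }\ell, \tag{15}$$
all of which lie in $X$.

*If $\Psi$ is true, then (14) is a pairing inequality:* The prover always proposes the value $0$ and stops at the first won position. The first proposal is for column $0$. If it is accepted, row (13) wins. Otherwise the prover does the following for $k=1,\dots,m$.

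(i) Choose the value of $p_k$ by a winning strategy for $\Psi$, and propose $0$ for the false literal $\ell$ of this pair. If this is refused, row (10) for $\ell$ wins, because $\bar\ell$ and the universal literals of index at least $k$ are untouched.

(ii) Propose $0$ for both $q_k$ and $\bar q_k$. If both are refused, row (11) wins. If exactly one is refused, regard that literal as true. If both are accepted, give $q_k$ either value.

Each completed round lowers the right-hand side by at least $2$. If some round lowers it by $3$, it reaches $0$ by the end of round $m$, and the row $y\ge0$ wins. Otherwise it ends at $1$, and some term $T$ is true. The existential literals of $T$ have coordinate $1$ and its universal literals have coordinate $\infty$. So row (12) for $T$ wins.

Every leaf has a nonnegative integer right-hand side. Hence the proof of Theorem 1(d) uses only rows and their included copies, and it gives a pairing inequality $(c';\Gamma)$ with $c'\le\mathbb 1$. Validity at the points (15) forces $c'=\mathbb 1$.

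*If $\Psi$ is false, then $((1+\eta)\mathbb 1;\Gamma-\eta)$ is not derivable for $\eta=1/(n+2)$:* Fix functions $q_k=f_k(p_1,\dots,p_k)$ that make $\psi$ false for all $p$.

Call a proposal a *query* if it would take a coordinate from at least $1$ to below $1$. The opponent accepts every proposal that is not a query. A column is *spent* once a query on it has been accepted, and its coordinate then stays below $1$. Each column is queried at most once. Queries are answered as follows.

1. A query on column $0$ is refused.
2. A query on $\ell\in\{p_k,\bar p_k\}$ is accepted if and only if neither $\bar\ell$ nor any universal literal of index at least $k$ is spent.
3. The first query on the pair $\{q_k,\bar q_k\}$ is *early* if one of the first $k$ existential pairs has no spent literal. An early query is accepted. Otherwise, regard the spent existential literals as false, evaluate $q_k$ by $f_k$, and accept if and only if the queried literal is false.
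4. The second query on a universal pair gets the opposite answer to the first.

At most one literal in each pair is spent, so the number $\sigma$ of spent columns is at most $2m$. Suppose that row $i$ dominates a position reached in the play. Then all coordinates are nonnegative, so the right-hand side is at least $\Gamma-(n+1)\eta-\sigma>\Gamma-\sigma-1$. As $b_i$ is an integer,
$$b_i\ge\Gamma-\sigma\ge1. \tag{16}$$
This excludes the row $y\ge0$. The other rows are excluded as follows.

- Row (10) requires that $\ell$ was refused. By rule 2, another literal of this row is then spent, and its coordinate is too small.
- Row (11) requires that both literals of a universal pair were refused, contrary to rule 4.
- Row (13) requires $\sigma=0$, contrary to (16).
- Row (12) requires $\sigma=2m$ by (16), so every pair has a spent literal. Then no query was early, since after an early query rule 2 keeps some existential pair unspent. The assignment that makes the spent literals false therefore obeys all the functions $f_k$, and it falsifies $T$. So $T$ contains a spent literal, whose coordinate is too small.

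No won position is reached, and the claim follows from Theorem 1. In particular, (14) is not derivable. This proves (a), with and without weakening.

*Membership in the closure:* Let $(x^*,y^*)$ be the average of the points (15), with $y$ then lowered by $\eta/(n+1)$. This point violates (14). So if $\Psi$ is true, it lies in neither $P_\circ$ nor $P$.

Conversely, suppose it violates a derivable $(c;\gamma)$. Let $s$, $s_0$ and $s_\ell$ be the slacks of this inequality at the points (15). They are nonnegative and their sum is less than $\eta$. Since
$$\gamma=\Gamma-s,\qquad c_0=1+s_0-s,\qquad c_\ell=1+s_\ell-s_0,$$
the vector $(c;\gamma)$ dominates $((1+\eta)\mathbb 1;\Gamma-\eta)$. The latter is then derivable, so $\Psi$ is true. Thus $(x^*,y^*)\in P\subseteq P_\circ$ when $\Psi$ is false. This proves (b) for both closures. □
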